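# What Does It Cost to Check That Old Evaluations Still Hold? An Entropy Law for Certifying Transport under Evaluator Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

An old audit can certify a new model without fresh labels if the evaluator's errors have not moved, but cheap data cannot establish this. We determine how many trusted labels it takes. In our model, weighted strata return independent binary labels on request, and untrusted history forecasts each stratum's risk, with forecasts bounded away from 0 and 1. The task is to certify, at error level $\delta$, that the weighted relative-entropy drift is below $\rho$. When the true drift is at most $\eta\rho$, the optimal worst-case expected number of labels is

$$(1+o(1))\,\frac{H}{\sqrt{2\pi e}}\cdot\frac{\log(1/\delta)}{\rho\,(1-\eta+\eta\log\eta)}.$$

Here $H\le\log(1/\rho)$ is a truncated entropy of the weights, and the limit is $H\to\infty$ with $\delta$ and $\eta<1$ fixed. The lower bound covers all adaptive auditors. The matching certifier converts drift into a Poisson stream of alarms. We then treat arbitrary partial assumptions on the drift and arbitrary finite sequences of releases, with all risks bounded away from 0 and 1. When history is exact, Chernoff's lower bound $T\log(1/\delta)$ is attainable at every $\delta$ within a factor $(1+o(1))\log T/\sqrt{2\pi e}$ as $T\to\infty$, whatever the number of strata, releases or unsafe worlds. This factor is sharp in the worst case.

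## 1 Introduction

Consider a team that has audited an LLM judge on thousands of kinds of input. Each new model produces a different mixture of these kinds. If the judge still errs as it did on each kind, the old audit certifies the new models for free. The team would like to check that premise once, at much less than the cost of repeating the audit.

Mondal et al. (2026) call the premise a *transport bridge* and show that no label-free test can validate it. They price two extremes: a bridge that is assumed outright, and separately monitored coordinates that may each change by a known gap. They leave open how to certify transport itself with few labels when the bridge is only partially testable.

Classical theory gives two very different estimates. Take $M$ equally weighted strata and a drift tolerance $\rho$, measured in relative entropy per label. Chernoff's (1959) theory gives $\log(1/\delta)/\rho$ labels, but only as $\delta\to0$ with $M$ fixed. At a fixed error level, spreading labels evenly requires order $\sqrt M/\rho$.

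We find the exact answer to first order. The obstacle is that drift has an unknown size: it may be small and widespread, or large and rare. A label can guard against only a bounded range of sizes, and a sharp inequality for Brownian stopping times measures that range.

Our contributions, all for independent binary labels and interior forecasts, are:

- **An entropy law.** We determine the cost of certifying transport, including its constant, for every forecast and every weight vector of large truncated entropy (Theorems 2 and 4).
- **Counter vigilance.** We build a sampling rule whose alarms form a Poisson process with rate close to the drift. Betting on the alarms is valid for any history (Proposition 3).
- **A phase diagram for stale history.** History that has used a fraction $\eta$ of the tolerance multiplies the asymptotic cost by $1/(1-\eta+\eta\log\eta)$ (Corollary 5).
- **Every partial bridge.** With exact history and interior risks, a linear program gives the price of vigilance within one logarithm. We find the sharp worst-case constant of that logarithm (Theorem 6).

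Multiscale subsampling, square-root boundaries and sequential Poisson tests are existing tools. The new results are the stopping-time inequality, the exact law, and its consequence for Chernoff's bound.

## 2 Related work

**Certification with cheap evidence.** Prediction-powered inference corrects a cheap evaluator with current labels (Angelopoulos et al., 2023). We take from Mondal et al. (2026) the distinction between trusted and untrusted history, the Bernoulli coordinate model, and the device of blocking all later releases after an alarm. Yanambaka Venkata et al. (2026) also measure expected certification cost in a designated safe world, in their case one without failures. Bun et al. (2026) test against families of distinguishers using passive samples. The $\sqrt M$ barrier for fixed designs is classical (Li, 1989; Baraud, 2002).

**Sequential design.** Chernoff (1959) and Garivier and Kaufmann (2016) attain the change-of-measure bound as $\delta\to0$. General guarantees at fixed $\delta$ carry terms that grow with the number of arms or alternatives (Chen et al., 2017; Degenne et al., 2019). Such terms can be necessary when the instance is unknown (Simchowitz et al., 2017). Karnin (2016) separates finding an answer from verifying it. Randomized certificates (Aaronson, 2008) are the noiseless analogue of our linear program. The gap entropy of Chen and Li (2016) is a different quantity, which is added to $\log(1/\delta)$.

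**Adaptive detection.** Spending equal effort on each scale goes back to Levin (1987). The closest algorithmic result we know is by Saad et al. (2023), who compare two ordered experts across many tasks at the $\ell_2$ rate, up to polylogarithmic factors. These ideas suggest a polylogarithmic version of our upper bound, but they do not give its exact order or a converse. Castro (2014) and Lee and Valiant (2021) treat signals with a prescribed minimum size.

**Square-root boundaries.** The critical role of the boundary $\sqrt t$ is due to Blackwell and Freedman (1964), Breiman (1967) and Shepp (1967). We combine it with mixture martingales (Robbins and Siegmund, 1970). Harvey et al. (2020) use a related self-similar potential for prediction with two experts.

## 3 Transport certification and information models

There are $M$ coordinates, such as strata or strata within deployment blocks. A request at coordinate $i$ returns an independent $\mathrm{Ber}(\theta_i)$ trusted loss, where $\theta\in[0,1]^M$ is unknown. History supplies a forecast $a_i\in[\alpha,1-\alpha]$, for a fixed $\alpha\in(0,1/2)$. If $a_i$ is the current cheap mean plus the historical residual, then $\theta_i-a_i$ is the residual drift.

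Write $\mathrm{kl}$ for binary relative entropy. Given positive weights $w_i$ summing to one and a tolerance $\rho\in(0,1]$, define

$$k(a,\theta)=\min\{\mathrm{kl}(a\|\theta),\log(1/\alpha)\},\qquad D(\theta)=\sum_iw_i\,k(a_i,\theta_i),$$

$$H=\sum_iw_i\log\frac1{\max\{w_i,\rho\}}\ \le\ \min\{\log M,\log(1/\rho)\}.$$

The cap in $k$ is inactive for risks in $[\alpha,1-\alpha]$. Throughout,

$$\kappa=\sqrt{2\pi e},\qquad\psi(\eta)=1-\eta+\eta\log\eta,\qquad\psi(0)=1.$$

**Untrusted history.** A *transport certifier* chooses coordinates adaptively, may randomize, and stops only to certify. Let $n$ be its number of labels, with $n=\infty$ if it never certifies. It is *valid* if $P_\theta(n<\infty)\le\delta$ whenever $D(\theta)\ge\rho$. For staleness $\eta\in[0,1)$, the optimal cost is

$$n^*(\eta)=\inf_{\text{valid certifiers}}\ \sup_{D(\theta)\le\eta\rho}E_\theta n.$$

**What a certificate buys.** Suppose a candidate mixes the coordinates with known proportions $p_i$. Since $k(a,\theta)\ge2(a-\theta)^2$, Cauchy–Schwarz shows that $D(\theta)<\rho$ implies

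$$\Big|\sum_ip_i(\theta_i-a_i)\Big|\le\Big(\frac\rho2\sum_i\frac{p_i^2}{w_i}\Big)^{1/2}.$$

One certificate therefore supplies a bridge for any number of candidates, including candidates chosen after the audit, with total error $\delta$.

**Partial trust.** A *partial bridge* is any set $\mathcal B\subseteq[\alpha,1-\alpha]^M$ that contains $a$ and is assumed to contain $\theta$. Labels must exclude the unsafe worlds that remain in $\mathcal B$. Section 5.2 treats this model.

## 4 Why the entropy price is necessary

The problem reduces to a question about one Brownian motion $W$. Write $\mathbb P_h,\mathbb E_h$ when its drift is $h$, and put

$$\mu(dh)=\frac{2\,dh}{|h|^3},\qquad Z_q(x,t)=\int_{|h|\ge q}e^{hx-h^2t/2}\,\mu(dh).$$

Drift $h$ carries information $h^2/2$ per unit time. The measure $\mu$ places one unit of this information on each unit interval of $\log h^2$.

**Lemma 1 (Vigilance inequality).**

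(i) *For every $\varepsilon>0$ there is $C_\varepsilon\ge2$ such that, for all $q>0$ and all stopping times $\tau$ with $\mathbb E_0\tau<\infty$,*

$$\mathbb E_0\big(Z_q(W_\tau,\tau)-C_\varepsilon q^{-2}\big)_+\le(1+\varepsilon)\,\kappa\,\mathbb E_0\tau .$$

*In particular, for bounded $\tau$ and any event $A$ determined by time $\tau$,*

$$\int_{|h|\ge q}\mathbb P_h(A)\,\mu(dh)\le(1+\varepsilon)\kappa\,\mathbb E_0\tau+C_\varepsilon q^{-2}\,\mathbb P_0(A).\tag{1}$$

(ii) *For $K\ge2$, define*

$$\sigma_K=K\wedge\inf\{t\ge1:|W_t|\le\sqrt t\},\qquad m_K=\mathbb E_0\sigma_K,$$

$$g_K(h)=\mathbb P_h\big(|W_t|>\sqrt t\text{ for all }t\in[1,K]\big).$$

*Then $g_K(0)\le2/K$. As $K\to\infty$, we have $m_K\to\infty$ and, for each fixed $y\in(0,1]$,*

$$\int_{|h|\ge y/\sqrt K}g_K\,d\mu=(1+o(1))\,\kappa\,m_K .$$

In words, when false alarms are rare, one unit of observation buys at most $\sqrt{2\pi e}$ units of detection, summed over all sizes of drift. Continuing while the absolute $z$-score exceeds one attains this asymptotically.

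**Theorem 2 (Entropy price of vigilance).** *Fix $\alpha$, $\delta\in(0,1)$ and $\eta\in[0,1)$. As $H\to\infty$, uniformly in $M,a,w,\rho$,*

$$n^*(\eta)\ge(1-o(1))\,\frac{H\log(1/\delta)}{\kappa\,\rho\,\psi(\eta)}.$$

*Proof sketch.* Let each coordinate drift with small probability, with size drawn from $\mu$. Coordinate $i$ can hide information between roughly $\rho$ and $\min\{1,\rho/w_i\}$. The logarithmic lengths of these ranges average to $H$, so each unit of scale holds only $\rho/H$ of the drift. Lemma 1 then limits the evidence to about $\kappa\psi(\eta)\rho/H$ per label. Appendix A gives the full proof.

## 5 Counter vigilance

A *probe* is a randomized rule that buys a bounded number of fresh labels from one coordinate and may raise an alarm. A *counter* is a finite measure on probes. Running it means launching probes as a Poisson process with that intensity, on an artificial clock. Its *alarm rate* $\lambda(\theta)$ is the integral of the alarm probability. Its *label rate* $\ell(\theta)$ is the integral of the expected number of labels.

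**Proposition 3 (Drift counter).** *For every $\varepsilon\in(0,1)$ there is $C=C(\alpha,\varepsilon)$ with the following property. For all $a\in[\alpha,1-\alpha]$, $r\in(0,1]$ and $R\ge r$, some counter satisfies, for every $\theta\in[0,1]$ and with $k=k(a,\theta)$,*

$$(1-\varepsilon)\min\{k,R\}-\varepsilon r\ \le\ \lambda(\theta)\ \le\ (1+\varepsilon)k+\varepsilon r,\tag{2}$$

$$\ell(\theta)\ \le\ \frac{1+\varepsilon}{\kappa}\log\frac{\min\{R,1\}}{r}+C\Big(1+\frac kr\Big).\tag{3}$$

A typical probe draws a scale $s$ with density proportional to $s^{-2}$ and buys $s$ labels. It continues while the absolute $z$-score against the forecast exceeds one. If this lasts for $Ks$ labels, it confirms the discrepancy on fresh labels before raising an alarm.

**The certifier.** Take $\varepsilon<(1-\eta)/4$, and set $\lambda_0=(\eta+2\varepsilon)\rho$ and $\lambda_1=(1-2\varepsilon)\rho$.

1. At coordinate $i$, run the counter with $r=\rho$ and $R=\rho/w_i$, at speed $w_i$.
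2. With $N_t$ the total number of alarms by clock time $t$, maintain
$$\mathcal E_t=e^{(\lambda_1-\lambda_0)t}(\lambda_0/\lambda_1)^{N_t}.$$
3. Certify when $\mathcal E_t$ reaches $1/\delta$.

**Theorem 4 (Validity and matching cost).** *For every $\eta\in[0,1)$ and $\varepsilon'>0$, a suitable $\varepsilon$ gives the following, with $C=C(\alpha,\eta,\varepsilon')$. For all $M,a,w,\rho,\delta$, counter vigilance is valid, and whenever $D(\theta)\le\eta\rho$,*

$$E_\theta n\le\Big(\frac{(1+\varepsilon')H}{\kappa}+C\Big)\frac{\log(1/\delta)}{\rho\,\psi(\eta)}.$$

*Proof sketch.* By (2), alarms arrive at rate at least $\lambda_1$ when $D\ge\rho$, and at rate at most $\lambda_0$ when $D\le\eta\rho$. The process $\mathcal E_t$ is the likelihood ratio for these two rates, as in Dvoretzky et al. (1953). By (3), a unit of clock time costs about $H/\kappa$ labels. Appendix B gives the full proof.

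### 5.1 What stale history costs: the phase diagram

Theorems 2 and 4 combine into the main result.

**Corollary 5 (Entropy law).** *For fixed $\alpha$, $\delta\in(0,1)$ and $\eta\in[0,1)$, as $H\to\infty$,*

$$n^*(\eta)=(1+o(1))\,\frac{H}{\sqrt{2\pi e}}\cdot\frac{\log(1/\delta)}{\rho\,(1-\eta+\eta\log\eta)}.$$

For equal weights, $H=\log\min\{M,1/\rho\}$. Guided sampling thus replaces $\sqrt M$ by $\log M$, and beyond $M=1/\rho$ further strata cost nothing to first order. Staleness $\eta=0.1$ multiplies the cost by about $1.5$, and $\eta=0.5$ by about $6.5$. The factor diverges like $2/(1-\eta)^2$ as $\eta\to1$.

Staler history can be hedged. After every $q$ labels, give one label to any history-free certifier, and stop when either certifies. The two error levels add. The cost is at most $1+1/q$ times that of counter vigilance, and at most $q+1$ times that of the other certifier.

### 5.2 Partially testable bridges

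Consider releases $b=1,\dots,B$. Before decision $b$, labels may be bought from a set $I_b$ of coordinates, where $I_1\subseteq\dots\subseteq I_B$. Let $U_b\subseteq\mathcal B\setminus\{a\}$ be the worlds in which release $b$ is unsafe. These sets are arbitrary.

We require two properties:

- In every $\theta\in\mathcal B$, some unsafe release is certified with probability at most $\delta$.
- At $\theta=a$, all releases are certified almost surely.

The *price of vigilance* $V$ is the infimum of the expected number of labels at $\theta=a$. Chernoff's linear program is

$$T=\min\Big\{\sum_ix_i:\ x\ge0,\ \sum_{i\in I_b}x_i\,\mathrm{kl}(a_i\|\theta_i)\ge1\ \text{ for all }b\text{ and }\theta\in U_b\Big\}.$$

**Theorem 6 (Price of vigilance for any bridge).**

(i) *For every $\varepsilon>0$ there is $C=C(\alpha,\varepsilon)$ such that, for all problems with $1\le T<\infty$ and all $\delta\in(0,1)$,*

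$$T\log\frac1\delta\ \le\ V\ \le\ \Big(\frac{(1+\varepsilon)H}{\kappa}+C\Big)\,T\log\frac1\delta .$$

*Here $H\le\log\min\{M,T\}$ is computed from $\rho=1/T$ and $w=x/T$, for any optimal $x$, omitting zero weights.*

(ii) *For fixed $\alpha$ and $\delta$, as $T\to\infty$, the supremum of $V$ over problems with value $T$ is*

$$(1+o(1))\,\frac{T\log T\,\log(1/\delta)}{\sqrt{2\pi e}}.$$

No union bound over unsafe worlds appears. With $B=1$, $T$ is the usual characteristic time of a bandit identification problem. Verifying a correctly forecast instance therefore costs at most one logarithm more than the asymptotic lower bound, at every confidence level.

## 6 Limitations

The model needs repeated independent labels at a chosen coordinate, with risks that stay fixed during the audit. It does not cover strata consisting of a single deterministic label.

The additive constant $C$ depends on $\alpha$ and is not explicit. Since $H$ grows slowly, $C$ may dominate at practical sizes, and we report no experiments.

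Efficiency requires accurate history. Without drift and with interior risks, clipped empirical means of $m$ old labels per coordinate give $E D\le1/m$. A ledger of order $M/(\eta\rho)$ labels therefore suffices, and our bounds count only the fresh labels.

Theorem 6 concerns exact history and is sharp only in the worst case. Some bridges need no logarithm, including the known-gap model of Mondal et al. (2026).

## 7 Conclusion

In the stratified Bernoulli model, a transport bridge can be verified at a cost that stays bounded as the number of strata grows. To first order, the cost is set by the tolerance, the entropy of the weights and the staleness of history, with constant $1/\sqrt{2\pi e}$. The same constant gives the largest possible gap between Chernoff's bound and the cost of verification at a fixed error level. Two questions remain open: the law for forecasts near zero, and a constant-factor formula for each individual bridge.

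## Appendix A Proofs for Section 4

Both appendices use the standardized drift $d=(\theta-a)/\sqrt{a(1-a)}$. Uniformly in $a\in[\alpha,1-\alpha]$,

$$\alpha d^2\le k\le C_\alpha d^2,\qquad k\sim d^2/2\ \text{ as }d\to0,\qquad\sqrt k\text{ is }C_\alpha\text{-Lipschitz in }d.\tag{4}$$

The lower bound follows from Pinsker's inequality and $\log(1/\alpha)=\mathrm{kl}(1\|\alpha)\ge2(1-\alpha)^2$. The rest follows from $\partial_\theta\mathrm{kl}(a\|\theta)=(\theta-a)/(\theta(1-\theta))$, since $\theta$ is bounded away from 0 and 1 wherever the cap is inactive.

### A.1 Proof of Lemma 1

**A potential.** Let $v=0$ on $[0,1]$ and

$$v(z)=(z-1)^2+\int_1^z(z-y)^2e^{(y^2-1)/2}\,dy\qquad(z\ge1).$$

Then $v(1)=v'(1)=0$, $v''(1+)=2$, and $v'''(z)=2e^{(z^2-1)/2}$ for $z>1$. On that range, $G=v''-zv'+2v$ satisfies $G''=v''''-zv'''=0$, with $G(1+)=2$ and $G'(1+)=0$. Hence $G\equiv2$.

It follows that $u(x,t)=t\,v(|x|/\sqrt t)\ge0$ satisfies

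$$(\partial_t+\tfrac12\partial_x^2)u=\mathbf 1\{|x|>\sqrt t\}$$

off the boundary. The map $z\mapsto v(|z|)$ has a locally Lipschitz derivative, so the Itô–Tanaka formula applies to $W_t/\sqrt t$ without a local-time term. Thus, under $\mathbb P_0$ and for $t\ge t_0>0$,

$$u(W_t,t)-\int_{t_0}^t\mathbf 1\{|W_s|>\sqrt s\}\,ds\quad\text{is a local martingale.}\tag{5}$$

**Comparison with the mixture.** As $z\to\infty$, l'Hôpital's rule gives $v(z)\sim2e^{-1/2}z^{-3}e^{z^2/2}$. Also

$$Z_1(z,1)=e^{z^2/2}\int_{|h|\ge1}e^{-(h-z)^2/2}\,\mu(dh)\sim2\sqrt{2\pi}\,z^{-3}e^{z^2/2}.$$

Therefore $Z_1(z,1)\sim\kappa v(z)$. Write $z=|x|/\sqrt t$. Scaling gives $Z_{1/\sqrt t}(x,t)=tZ_1(z,1)$, so

$$\kappa u(x,t)\le(1+\varepsilon)Z_{1/\sqrt t}(x,t)+C_\varepsilon t.\tag{6}$$

In the other direction, we claim that

$$Z_q(x,t)\le(1+\varepsilon)\kappa u(x,t)+C_\varepsilon q^{-2}.\tag{7}$$

Note that $\mu\{|h|\ge q\}=2q^{-2}$. For $z$ below a large constant $z_\varepsilon$, the claim holds because the integrand is at most $e^{z^2/2}$. For $z>z_\varepsilon$, split the integral into three ranges:

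- $|h|\sqrt t\le1/z$ contributes at most $2eq^{-2}$.
- $1/z<|h|\sqrt t<1$ contributes at most $2tz^2e^z$.
- $|h|\sqrt t\ge1$ contributes at most $tZ_1(z,1)$.

The last two sum to at most $(1+\varepsilon)\kappa tv(z)$ when $z_\varepsilon$ is large. This proves (7).

**Part (i).** The asymptotics of $v$ show that $c_0=\mathbb E_0v(|W_1|)$ is finite. By (5), localization and Fatou's lemma,

$$\mathbb E_0u(W_{\tau\vee t_0},\tau\vee t_0)\le c_0t_0+\mathbb E_0\tau.$$

Letting $t_0\to0$ gives $\mathbb E_0[u(W_\tau,\tau);\tau>0]\le\mathbb E_0\tau$. Now apply (7). The event $\tau=0$ contributes nothing because $C_\varepsilon\ge2$. Inequality (1) follows because its left side equals $\mathbb E_0[Z_q(W_\tau,\tau);A]$.

**Part (ii).** Let $A_t$ be the event that $|W_s|>\sqrt s$ on $[1,t]$. Optional stopping gives

$$\mathbb E_0[W_t^2-t;A_t]=\mathbb E_0(W_1^2-1)_+\le1.$$

On $A_{K/2}$, put $z=|W_{K/2}|/\sqrt{K/2}>1$. Survival to time $K$ requires $|W|$ to avoid the level $\sqrt{K/2}$. By the reflection principle, this has conditional probability at most $z-1\le z^2-1$. Hence $g_K(0)\le2/K$.

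Let $\sigma=\lim_K\sigma_K$. If $\mathbb E_0\sigma$ were finite, Wald's identity would give $\mathbb E_0(W_\sigma^2-\sigma)=0$. But $W_\sigma^2-\sigma=-(1-W_1^2)_+$ has negative mean. So $m_K\to\infty$.

On $[1,K]$, inequality (6) dominates $u(W_t,t)$ by an affine function of the martingale $Z_{1/\sqrt K}(W_t,t)$. So (5) is a true martingale there, and $\mathbb E_0u(W_{\sigma_K},\sigma_K)\ge m_K-1$. This stopped value vanishes off $A_K$. Using (6) again,

$$\kappa(m_K-1)\le(1+\varepsilon)\int_{|h|\ge1/\sqrt K}g_K\,d\mu+2C_\varepsilon .$$

Conversely, (1) gives

$$\int_{|h|\ge y/\sqrt K}g_K\,d\mu\le(1+\varepsilon)\kappa m_K+2C_\varepsilon y^{-2}.$$

Let $K\to\infty$ and then $\varepsilon\to0$. $\square$

### A.2 Proof of Theorem 2

Fix $\varepsilon\in(0,1)$ and take any sequence of instances with $H\to\infty$. All $o(1)$ terms are uniform over coordinates.

**Labels from Brownian motion.** Generate the labels at coordinate $i$ from a Brownian motion with drift $h_i$. Record 1 when it has risen by $\sqrt{(1-a_i)/a_i}$, or 0 when it has fallen by $\sqrt{a_i/(1-a_i)}$, whichever comes first. Then repeat from the new position.

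At zero drift, the labels are $\mathrm{Ber}(a_i)$ and each takes expected time one. For small $h_i$, the gambler's-ruin formula gives

$$\theta_i=a_i+h_i\sqrt{a_i(1-a_i)}+O_\alpha(h_i^2).$$

By (4), $k(a_i,\theta_i)\sim h_i^2/2$.

**Two priors.** Put

$$L_i=\log\frac1{\max\{w_i,\rho\}},\qquad q_i^2=\rho(1+L_i),\qquad\gamma=\frac{(1+\varepsilon)\rho}H,\qquad\eta'=\frac\eta{1+2\varepsilon}.$$

Let $\mu_i$ be $\gamma\mu$ restricted to the possibly empty set $q_i^2\le h^2\le\min\{1,\rho/w_i\}/H$. Then

$$\int\frac{h^2}2\,d\mu_i=\gamma\Lambda_i,\qquad\Lambda_i=\big(L_i-\log(1+L_i)-\log H\big)_+ .$$

By Jensen's inequality, $H-2\log(1+H)\le\sum_iw_i\Lambda_i\le H$. The total mass $\varphi_i$ of $\mu_i$ is at most

$$\zeta_i:=C_\varepsilon\gamma q_i^{-2}=\frac{C_\varepsilon(1+\varepsilon)}{H(1+L_i)}.$$

In particular, $\zeta_i=o(1)$ and $\zeta_i\Lambda_i=o(1)$.

Under $\Pi_1$, draw the $h_i$ independently from $\mu_i$, placing the remaining mass at zero. Under $\Pi_0$, use $\eta'\mu_i$ instead.

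Under $\Pi_1$, the drift $D$ has mean $(1+\varepsilon+o(1))\rho$. Under $\Pi_0$, its mean is $\eta'$ times that. For large $H$, its independent summands lie in $[0,\rho/H]$, so its variance is $o(\rho^2)$. Hence

$$\Pi_1(D\ge\rho)\to1,\qquad\Pi_0(D\le\eta\rho)\to1.\tag{8}$$

When $\eta=0$, the second event holds surely.

**One coordinate.** Let $N$ be a bounded stopping time for the labels at coordinate $i$, and let $\tau$ be the corresponding Brownian time. It is finite under every drift, and $\mathbb E_0\tau=\mathbb E_0N$ by Wald's identity.

Relative to $\mathbb P_0$, the stopped path has density $1+\eta'\xi$ under $\Pi_0$ and $1+\xi$ under $\Pi_1$, where

$$\xi=\int\big(e^{hW_\tau-h^2\tau/2}-1\big)\,d\mu_i,\qquad\mathbb E_0\xi=0,\qquad\xi\ge-\zeta_i.$$

By data processing, the relative entropy of the stopped labels under $\Pi_0$ with respect to $\Pi_1$ is at most $\mathbb E_0\Phi(\xi)$, where

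$$\Phi(x)=(1+\eta'x)\log\frac{1+\eta'x}{1+x}+(1-\eta')x.$$

We have $\Phi(0)=\Phi'(0)=0$ and $\Phi'(\infty)=\psi(\eta')$. Also, for $x\ge-1/2$,

$$0\le\Phi''(x)=\frac{(1-\eta')^2}{(1+\eta'x)(1+x)^2}\le8.$$

Therefore, once $\zeta_i\le1/2$,

$$\Phi(\xi)\le8\zeta_i|\xi|+\psi(\eta')(\xi-\zeta_i)_+ .$$

For the first term, symmetry of $\mu_i$ and $\cosh\ge1$ give $\xi\ge-\gamma\Lambda_i\tau$. Since $\xi$ has mean zero, $\mathbb E_0|\xi|\le2\gamma\Lambda_i\mathbb E_0\tau$.

For the second term, $\xi\le\gamma Z_{q_i}(W_\tau,\tau)$, so Lemma 1(i) gives $\mathbb E_0(\xi-\zeta_i)_+\le(1+\varepsilon)\kappa\gamma\,\mathbb E_0\tau$.

Finally, $E_{\Pi_0}N\ge(1-\varphi_i)\mathbb E_0N$. The relative entropy is thus at most

$$(1+\varepsilon+o(1))\,\kappa\gamma\,\psi(\eta')\,E_{\Pi_0}N.\tag{9}$$

**All coordinates.** Consider an auditor with a bounded total number of labels. The label sequences are independent across coordinates under both priors. The transcript's log-likelihood ratio is therefore a sum of one term per coordinate.

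Given the auditor's coins and all other label sequences, the number of labels read at coordinate $i$ is a bounded stopping time for sequence $i$. Apply (9) conditionally and sum over $i$. This shows that (9) bounds the relative entropy of the whole transcript, with $N$ the total number of labels.

Now take a valid certifier with finite worst-case cost $\bar n$. Truncate it at $\lfloor G\bar n\rfloor$ labels, for a constant $G>1/(1-\delta)$. By (8) and Markov's inequality:

- Under $\Pi_0$, it certifies with probability at least $1-1/G-o(1)$, and its expected cost is at most $(1+o(1))\bar n$.
- Under $\Pi_1$, it certifies with probability at most $\delta+o(1)$.

Data processing gives

$$\mathrm{kl}(1-1/G\,\|\,\delta)-o(1)\le\big((1+\varepsilon)^2+o(1)\big)\,\kappa\,\psi(\eta')\,\frac{\rho\,\bar n}{H}.$$

Let $H\to\infty$, then $G\to\infty$, then $\varepsilon\to0$. $\square$

## Appendix B Proofs for Section 5

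### B.1 Proof of Proposition 3

It suffices to take $\varepsilon\le1/2$ and prove the bounds with an absolute multiple of $\varepsilon$ in place of $\varepsilon$. Constants $C$ depend only on $\alpha$ and $\varepsilon$.

Standardize each label as $X=(Y-a)/\sqrt{a(1-a)}$. It has mean $d$ and range of length at most $\sqrt{2/\alpha}$. Let $S_j$ denote partial sums. At scale $s\ge1$, write $h=d\sqrt s$. For a constant $K\ge2$ chosen below, put $h_0=K^{-1/2}$.

**Step 1: two subroutines.** The *screen* at scale $s$ stops at the first integer $j\ge s$ with $|S_j|\le\sqrt j$, or at $\lfloor Ks\rfloor$. It *flags* if $|S_j|>\sqrt j$ for every integer $j\in[s,Ks]$.

The *confirmation* at scale $s$ has up to $J$ rounds. Let $A_1=(16/\alpha)\log(8/\varepsilon)$. Round $j$ buys $\lceil jA_1Ks\rceil$ fresh labels. It succeeds if their standardized mean has absolute value at least $h_0/(2\sqrt s)$. The confirmation ends at the first failure, and *passes* if every round succeeds.

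By Hoeffding's inequality, the mean in round $j$ differs from $d$ by at least $h_0/(4\sqrt s)$ with probability at most $(\varepsilon/4)^j$. So for every $J\le\infty$:

- **(C1)** If $|h|\ge h_0$, the confirmation passes with probability at least $1-\varepsilon$.
- **(C2)** If $|h|\le h_0/4$, it passes with probability at most $4^{-J}$ and uses at most $4A_1Ks$ labels in expectation.

**Step 2: constants.** By Lemma 1(ii), we can fix $K$ and then $h_1>h_0$ so that $g=g_K$, $m=m_K$ and $I=\int_{h_0\le|h|\le h_1}g\,d\mu$ satisfy

$$12A_1\le\varepsilon m,\qquad I\ge(1-\varepsilon)\kappa m,$$

$$\int_{h_0/4\le|h|\le h_0}g\,d\mu\le\varepsilon I,\qquad\mu\{|h|\ge h_1\}\le\varepsilon\alpha I.$$

Suppose $s\to\infty$ and $d\sqrt s\to h$, with $a$ varying in $[\alpha,1-\alpha]$. Donsker's theorem for bounded triangular arrays shows that $S_{\lfloor st\rfloor}/\sqrt s$ converges to Brownian motion with drift $h$. Almost surely, that path is off the boundary at times $1$ and $K$, and crosses the boundary immediately on first touching it.

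The flag probability therefore tends to $g(h)$, and the mean screen length divided by $s$ tends to $\mathbb E_h\sigma_K$. Both limits are continuous and positive in $h$, so the convergence is uniform on compact sets, also in ratio. Using (4) as well, we obtain $s_0\ge1$ and $h_*\in(0,h_0/4]$ such that, for all $s\ge s_0$:

- **(S1)** If $|h|\le h_1$, the flag probability is within a factor $1\pm\varepsilon$ of $g(h)$, and $d^2/2$ is within a factor $1\pm\varepsilon$ of $k$.
- **(S2)** If $|h|\le h_*$, the mean screen length is at most $(1+\varepsilon)ms$ and the flag probability is at most $3/K$.

**Step 3: the counter.** For a constant $A_3\ge s_0$ chosen in Step 4, let

$$s_-=\max\{s_0,1/R\},\qquad s_+=A_3/r\ge s_-,\qquad J_s=1+\lceil\log_2(s_+/s)\rceil.$$

An *ordinary probe* at scale $s$ runs the screen. If the screen flags, it runs a $J_s$-round confirmation and raises an alarm if that passes. These probes have intensity $ds/(Is^2)$ on $[s_-,s_+]$.

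One more probe covers large drifts. Define

$$\chi(x)=\frac1I\int_{\max\{x,h_0\}\le|h|\le h_1}g\,d\mu,\qquad F(\theta)=\min\{k,R\}\big(1-\chi(|d|\sqrt{s_-})\big).$$

The function $\chi$ takes values in $[0,1]$, is $C$-Lipschitz, and equals one on $[0,h_0]$. Also

$$F\le\bar F:=\min\{R,\log(1/\alpha)\}\le C/s_-.$$

With (4), this shows that $F$ is $Cs_-^{-1/2}$-Lipschitz in $d$.

Let $\hat\theta$ be the mean of $\lceil A_2s_-\rceil$ fresh labels. Then $|E F(\hat\theta)-F(\theta)|\le CA_2^{-1/2}/s_-$. If $|d|\sqrt{s_-}\ge h_0/4$, then $\min\{k,R\}\ge\alpha h_0^2/(16s_-)$. We can therefore fix $A_2$ so that

$$|E F(\hat\theta)-F(\theta)|\le\varepsilon\min\{k,R\}\qquad\text{whenever }|d|\sqrt{s_-}\ge h_0/4.\tag{10}$$

The *top probe* has intensity $\bar F$. It runs the $J_{s_-}$-round confirmation at scale $s_-$. If that passes, it computes $\hat\theta$ and raises an alarm with probability $F(\hat\theta)/\bar F$.

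**Step 4: alarm rate.** We have $4^{-J_s}\le(s/s_+)^2$. By (C2), all probes with $|h|<h_0/4$ together contribute at most

$$\frac1{Is_+}+\bar F\,\frac{s_-^2}{s_+^2}\le\frac C{s_+},$$

where $C$ does not depend on $A_3$. Choose $A_3$ so that this is at most $\varepsilon r$, and so that $|d|\sqrt{s_+}<h_1$ implies $k\le\varepsilon r$.

For the other ordinary probes, substitute $h=|d|\sqrt s$. The intensity becomes $(d^2/I)\,\mu(dh)$ on the interval $[\,|d|\sqrt{s_-},|d|\sqrt{s_+}\,]$. Write $\chi=\chi(|d|\sqrt{s_-})$ and recall that $g$ and $\mu$ are symmetric.

- The range $[h_0/4,h_0]$ contributes $O(\varepsilon)k$, by Step 2 and (S1).
- The range above $h_1$ contributes at most $\varepsilon\alpha d^2/2\le\varepsilon k$.
- The range $[h_0,h_1]$ contributes at most $(1+\varepsilon)^2k\chi$. If $|d|\sqrt{s_+}\ge h_1$, it contributes at least $(1-\varepsilon)^3k\chi$, by (S1) and (C1).

If $|d|\sqrt{s_-}<h_0/4$, then $F(\theta)=0$ and the top probe has already been counted. Otherwise, by (10), its contribution lies between

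$$(1-\varepsilon)F(\theta)-\varepsilon\min\{k,R\}\qquad\text{and}\qquad F(\theta)+\varepsilon\min\{k,R\}.$$

The lower bound uses (C1), which applies whenever $F(\theta)\ne0$.

Since $\min\{k,R\}\le k\chi+F(\theta)\le k$, summing these contributions proves (2). In the remaining case $|d|\sqrt{s_+}<h_1$, the lower bound in (2) is trivial because $k\le\varepsilon r$.

**Step 5: label rate.** By (S2) and (C2), an ordinary probe with $|h|\le h_*$ has mean cost at most

$$(1+\varepsilon)ms+12A_1s\le(1+2\varepsilon)ms.$$

These probes contribute at most

$$\frac{(1+2\varepsilon)m}{I}\log\frac{s_+}{s_-}\le\frac{1+2\varepsilon}{(1-\varepsilon)\kappa}\log\frac{A_3\min\{R,1\}}r .$$

Any probe at scale $s$ uses at most $CsJ_s^2$ labels. Since $\mathbf 1\{|h|>h_*\}\le d^2s/h_*^2$, the remaining ordinary probes contribute at most

$$Cd^2\int_0^{s_+}J_s^2\,ds\le Cd^2s_+\le Ck/r.$$

If $|d|\sqrt{s_-}\le h_0/4$, the top probe contributes at most $\bar F\cdot Cs_-\le C$. Otherwise it contributes at most $CJ_{s_-}^2\le Cs_+/s_-\le Cd^2s_+\le Ck/r$. This proves (3). $\square$

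### B.2 Proof of Theorem 4

Probes use fresh labels, so $N_t$ is a Poisson process. Let $\lambda$ be its rate and $k_i=k(a_i,\theta_i)$.

**Validity.** If $D(\theta)\ge\rho$, then (2) gives

$$\lambda\ge(1-\varepsilon)\sum_i\min\{w_ik_i,\rho\}-\varepsilon\rho\ge\lambda_1.$$

The process $\log\mathcal E_t$ has stationary independent increments, and

$$E_\theta\mathcal E_t=\exp\{t(\lambda_1-\lambda_0)(1-\lambda/\lambda_1)\}\le1.$$

So $\mathcal E_t$ is a nonnegative supermartingale. By Ville's inequality, it reaches $1/\delta$ with probability at most $\delta$.

**Cost.** If $D(\theta)\le\eta\rho$, then (2) gives $\lambda\le\lambda_0$. The drift of $\log\mathcal E_t$ is then at least $\lambda_1\psi(\lambda_0/\lambda_1)>0$. This process has no upward jumps, so optional stopping bounds the mean clock time to certification by

$$\frac{\log(1/\delta)}{\lambda_1\psi(\lambda_0/\lambda_1)}.$$

By (3), labels accrue at mean rate at most $(1+\varepsilon)H/\kappa+2C$. By Wald's identity, $E_\theta n$ is at most the product of these two bounds. Finally, $\lambda_1\psi(\lambda_0/\lambda_1)/\rho\to\psi(\eta)$ as $\varepsilon\to0$. $\square$

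### B.3 Proof of Theorem 6

**Lower bound.** We use the change-of-measure inequality of Kaufmann et al. (2016, Lemma 1). If an adaptive procedure stops after $n_i$ labels at coordinate $i$, with finite means under $a$, then for every event $A$ determined at stopping,

$$\sum_iE_a[n_i]\,\mathrm{kl}(a_i\|\theta_i)\ge\mathrm{kl}(P_a(A)\|P_\theta(A)).$$

Apply this at decision $b$, with $\theta\in U_b$ and $A$ the event that release $b$ is certified. Only coordinates in $I_b$ contribute, and the right side is at least $\log(1/\delta)$. Hence the expected total label counts, divided by $\log(1/\delta)$, are feasible for the linear program.

**Upper bound.** Take an optimal $x$, and set $w=x/T$ and $\rho=1/T$. Use the counters with $r=\rho$ and $R=\rho/w_i$, but give every confirmation $J=\infty$ rounds. An alarm now means a confirmation that never ends.

The lower bound in (2) still holds. Indeed, (C1) allows $J=\infty$, and the top probe now contributes at least $(1-\varepsilon)F(\theta)$. At $\theta=a$, (C2) shows that every probe ends almost surely and that (3) holds with $k=0$.

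When coordinate $i$ first becomes available, run its counter for clock time $w_it$, where

$$t=\frac{\log(1/\delta)}{(1-2\varepsilon)\rho}.$$

Certify release $b$ once all probes on $I_b$ have ended.

Fix $\theta\in\mathcal B$ with an unsafe release, and let $b$ be the first one. Feasibility of $x$ gives $\sum_{i\in I_b}w_ik_i\ge\rho$. By (2), the number of scheduled probes on $I_b$ that would never end is Poisson with mean at least $(1-2\varepsilon)\rho t=\log(1/\delta)$. Certifying release $b$ or any later release requires this number to be zero, which has probability at most $\delta$.

At $\theta=a$, all releases are certified, and the expected cost is at most $t\{(1+\varepsilon)H/\kappa+C\}$. Rescaling $\varepsilon$ proves (i).

**Sharpness.** The upper bound in (ii) follows from (i) and $H\le\log T$. For the lower bound, take a small $\rho$ and let

$$B=1,\qquad M=\lceil1/\rho\rceil,\qquad w_i=1/M,\qquad a_i=1/2.$$

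Make all coordinates available, and put $\mathcal B=[\alpha,1-\alpha]^M$ and $U_1=\{\theta\in\mathcal B:D(\theta)\ge\rho\}$.

The vector $w/\rho$ is feasible. The world with $k_i=\rho$ for every $i$ forces $\sum_ix_i\ge1/\rho$. Hence $T=1/\rho$ and $H=\log T$.

For small $\rho$, the priors in Appendix A.2 are supported in $\mathcal B$, because their Brownian drifts satisfy $h_i^2\le1/H$. That proof, with $\eta=0$, therefore gives

$$V\ge(1-o(1))\,\frac{T\log T\,\log(1/\delta)}{\kappa}.\qquad\square$$
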